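# Task Reduction Needs Phases: Lower Bounds for Self-Imitation with Shared Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Task reduction solves a hard goal by chaining two easier ones and training on the result. A tabular learner reaches horizon $D$ this way in $O(\log D)$ iterations. Li et al. (2022) found that with neural networks the method works much better when training is split into long phases. We prove, for least-squares training, that shared parameters make such phases necessary unless memory grows with the horizon.

Consider any first-order scheme that repeats a fixed round: it collects labels, computes $m$ gradients, and keeps $r$ vectors. If it has relaxation time at most $T$ on all models with condition number $\kappa\ge2$, then
$$r\log(16mT)+m/\sqrt\kappa=\Omega(\log D),$$
and this trade-off is nearly tight. With bounded memory, phases of bounded length therefore cost $D^{\Omega(1)}$ gradient steps. Phasic training costs $O(\sqrt\kappa\log^2D)$ steps, which we show is optimal for value composition. For joint training of values the lower bound is nearly linear in $D$, whatever the task weights and replay distribution. One shared bias parameter is enough to cause the failure, in every environment.

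## 1 Introduction

Supervised learning (SL) on self-generated data is a common way to extend reinforcement learning (RL) to sparse rewards. Task reduction (Li et al., 2021) is an especially productive source of such data. The agent splits an unsolved task at a subgoal, solves both halves, and learns from the combined solution. Each iteration can double the horizon.

One way to use these data is *joint training*, which adds an SL loss to the RL loss and generates labels continually (Oh et al., 2018; Li et al., 2021). Another is *phasic training*. The PAIR algorithm of Li et al. (2022) collects a dataset, fits it in a separate phase, and then discards it. PAIR outperformed joint training on robot tasks, and it became unstable when its phases were short. Its theory proves the $O(\log D)$ iteration bound for a learner that memorizes its data exactly, so it does not distinguish the two ways of training. The benefit of phases was explained informally, through interference between the losses and gradient noise.

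In this paper, we show that the exponential speedup of reduction depends on the phases. Reduction passes an error on an easy task to many hard tasks. Shared parameters pass a little of every update on the hard tasks back to the easy ones. This loop has length $\log D$, but its gain is polynomial in $D$. A long phase on frozen labels makes the feedback exponentially small before the next labels are collected.

Our main result, Theorem 5.2, shows that no choice of step sizes, momentum, averaging or replay can substitute for the long phase in a scheme with bounded memory. It holds with exact gradients and for models that can represent the solution exactly. We complement it with nearly matching algorithms, a sharper bound for joint training, and a global divergence theorem that allows exact subgoal search.

## 2 Related Work

**Task reduction:** Composing values through a subgoal goes back to Kaelbling (1993). Jurgenson et al. (2020), Park et al. (2025) and Jeon & Lee (2026) use it to make the depth of bootstrapping logarithmic. Li et al. (2021) and Zhou & Kao (2025) train a flat policy from its own behavior on subgoals. The logarithmic bounds in this literature count ideal updates or levels of recursion. We count the gradient steps of a model with shared parameters.

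**Combining RL and SL:** Cheng et al. (2018) analyze imitation followed by RL, and Gao et al. (2025) analyze interleaved updates. Both use an external expert, so the labels do not depend on the learner's own errors.

**Frozen targets:** Bootstrapping with function approximation can diverge (Baird, 1995). Periodically frozen targets can restore convergence (Fellows et al., 2023; Che et al., 2024; Lee, 2026). The closest result is that of Che et al., who show that a logarithmic freezing period suffices for over-parameterized linear TD learning. Our Theorem 5.1 adapts this idea to reduction. These works study particular algorithms, whereas our main contribution is a lower bound over a class of algorithms.

**Lower bounds and robust control:** Measuring stationary linear methods by their spectral radius follows Arjevani et al. (2016). Our use of complex analysis is inspired by Tannenbaum's (1980) solution of the gain margin problem. Khargonekar et al. (1985) showed that periodic controllers can have better gain margins than time-invariant ones.

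## 3 Preliminary

There are $n$ tasks, divided into levels $0,\dots,K$ with $K\ge1$. The horizon is $D=2^K$. The learner makes one prediction per task, such as a cost or a mean action. We write $f\in\mathbb R^n$ for its predictions and $f^\star$ for the correct ones.

**Task reduction** turns predictions $f$ into labels $Y(f)$. Tasks at level 0 are easy enough to be supervised by the environment, so $Y(f)_i=f_i^\star$ there. Every other task is labeled from easier tasks, and we assume
$$|Y(f)_i-f^\star_i|\le 2\max_{l:\ \mathrm{level}(l)<\mathrm{level}(i)}|f_l-f_l^\star|.\tag{1}$$

Error propagation is described by an entrywise nonnegative matrix $M$, with $M_{il}=0$ unless $l$ is at a lower level than $i$. We call $Y$ *smooth* if it has Jacobian $M$ at $f^\star$. We call it *concave* if $Y(f)\le f^\star+M(f-f^\star)$ entrywise for all $f$.

Let $R=(I-M)^{-1}=\sum_{j=0}^KM^j$. Fix a unit vector $v\ge0$, and define the **amplification**
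$$G=v^\top Rv .$$
Our results hold for every such $v$. Section 6 gives $G\ge D/(K+1)$ for value composition and $G\ge\sqrt D/(2K+4)$ for action imitation.

**The model** is $f=\Phi\theta$, with kernel $\Theta=\Phi\Phi^\top$. A least-squares gradient step with residual $z$ changes $f$ by a multiple of $\Theta z$. A table has $\Theta=I$. For $\kappa>1$, we call $\Theta$ *admissible* if its spectrum lies in $[1/\kappa,1]$, and we put
$$\chi=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
Then $\ln\chi\ge2/\sqrt\kappa$, and $\ln\chi\le2.5/\sqrt\kappa$ when $\kappa\ge2$. As in the analysis of Li et al. (2022), every round covers every task. Labels and gradients are exact.

**Convergence speed** is measured by the *relaxation time* $T=1/(1-\varrho(J))$. Here $J$ is the Jacobian of one round at the solution, taken with respect to the algorithm's whole state, and $\varrho$ is the spectral radius. We set $T=\infty$ if $\varrho(J)\ge1$. If $\|J^N\|\le1/2$ in some operator norm, then $\varrho(J)\le2^{-1/N}$ and hence $N\ge T/2$.

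## 4 Method

We describe joint training (Sec. 4.1), phasic training (Sec. 4.2), and a general class of schemes with any phase length (Sec. 4.3).

### 4.1 Joint Training with Replay

Each step refreshes the labels and descends the sum of an RL loss and an SL loss:
$$f_{t+1}=f_t-\Theta\big[H(f_t-f^\star)+C(f_t-y_t)\big],\qquad (y_t)_i=\sum_{\tau\ge0}\mu_{i,\tau}\,Y(f_{t-\tau})_i .\tag{2}$$
We set $f_t=f_0$ for $t<0$.

The nonnegative matrices $H=\mathrm{diag}(h_i)$ and $C=\mathrm{diag}(c_i)$ contain the step size, the SL coefficient and any task weights. Put $W=H+C=\mathrm{diag}(w_i)$, with $w_i>0$. We model sparse rewards by requiring $h_i\le c_i/K$ above level 0, so that hard tasks learn mainly from reduction. At level 0 the ratio is unrestricted.

The *replay distribution* $\mu_i$ gives the age of the labels used for task $i$. It can be any probability distribution for which $F_i(\zeta)=\sum_\tau\mu_{i,\tau}\zeta^{-\tau}$ is rational. This includes finite buffers of any length and exponential averaging. We realize $F_i$ as a minimal linear filter with monic denominator $d_i$, and write $F=\mathrm{diag}(F_i)$ and $d=\prod_id_i$. Then $F(1)=I$ and $d(1)\neq0$.

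### 4.2 Phasic Training

Let $E$ be the Chebyshev polynomial of degree $m$ for $[1/\kappa,1]$, normalized by $E(0)=1$. Chebyshev iteration on fixed labels $y$ uses $m$ gradients and multiplies $f-y$ by $E(\Theta)$. For admissible $\Theta$,
$$\|E(\Theta)\|_2\le q:=2\chi^{-m}.$$

> **Algorithm 1: Phasic reduction.** Repeat:
> 1. Discard the old dataset and collect $y\gets Y(f)$.
> 2. *SL phase:* $f\gets y+E(\Theta)(f-y)$.
> 3. *RL phase (optional):* take any number of unit gradient steps on $\frac12\sum_{\mathrm{level}(i)=0}(f_i-f_i^\star)^2$.

### 4.3 General First-Order Schemes

An **$(m,r)$-scheme** carries $r$ registers in $\mathbb R^n$ from one round to the next. A parameter vector is recorded through its image under $\Phi$. The first register is the *acting model*.

Each round collects labels from the acting model and may pass them through replay as in (2). Replay storage does not count toward $r$. The scheme then computes its new registers from the old ones and the labels. It does so by a fixed program, made of linear combinations with arbitrary real coefficients and at most $m\ge1$ multiplications by $\Theta$. Workspace within a round is unlimited.

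Thus
$$x_{k+1}=A(\Theta)x_k+b(\Theta)y_k$$
for an $r\times r$ polynomial matrix $A$ and a polynomial vector $b$. Let $S(\lambda,\zeta)=e_1^\top(\zeta I-A(\lambda))^{-1}b(\lambda)$. We impose two conditions.

- **(C1)** Labels reach the acting model only through gradients: $S(0,\cdot)=0$.
- **(C2)** The scheme can fit frozen labels: $\varrho(A(\lambda))<1$ and $S(\lambda,1)=1$ for all $\lambda\in[1/\kappa,1]$.

The class includes momentum, extrapolation, averaged teachers and periodic target networks. Algorithm 1 without its optional step is an $(m,1)$-scheme. The number $m$ is the *phase length*.

## 5 Theoretical Analysis

We first check that phases preserve the speedup of reduction.

**Theorem 5.1 (Phasic training).** *Let $\Theta$ be admissible, let $0<\epsilon\le1$, and let*
$$m\ge\tfrac{\sqrt\kappa}{2}\ln\big(2\cdot3^{K+2}(1+\kappa)\sqrt n/\epsilon\big).$$
*From every $f_0$, $K+1$ rounds of Algorithm 1 give $\|f-f^\star\|_\infty\le\epsilon\|f_0-f^\star\|_\infty$.*

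Our main theorem says that every scheme needs long phases, large memory, or many rounds.

**Theorem 5.2 (Phases are necessary).** *Let $Y$ be smooth. If an $(m,r)$-scheme has relaxation time at most $T$ for every admissible kernel, then*
$$G\le3\,\chi^m\,(16mT)^r.$$
*It is enough that the hypothesis holds for the kernels $\Theta_\perp+\lambda vv^\top$ with $\lambda\in[1/\kappa,1]$. Here $\Theta_\perp$ is any one symmetric matrix with $\Theta_\perp v=0$ whose spectrum on $v^\perp$ lies in $[1/\kappa,1]$.*

When $v$ is constant, this family consists of arbitrary well-conditioned centered features together with a bias. Only the scale of the bias is unknown to the scheme.

The bound reads $T\ge(G\chi^{-m}/3)^{1/r}/(16m)$. The next theorem nearly attains it.

**Theorem 5.3 (Trading memory for phase length).** *Let $Y$ be smooth with $\|M\|_2\le a$, where $1\le a\le2$. Let $r\ge2$ and $2\chi^{-m}\le3^{-r}$. Some $(m,r)$-scheme satisfies, for every admissible kernel,*
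$$T\le20K\max\big\{1,\ (10Ka^K\chi^{-m})^{1/(r-1)}\big\}.$$

For joint training we can also allow task-dependent weights and start from any kernel. Define
$$\Theta_\lambda=\Theta-(1-\lambda)\frac{\Theta vv^\top\Theta}{v^\top\Theta v}.$$
This is the same model with the learning rate along one direction in parameter space multiplied by $\lambda$.

**Theorem 5.4 (Joint training is slow near every model).** *Let $Y$ be smooth, let $\Theta$ be admissible, and let $0<\Delta<1$. Take any weights and replay distributions as in Sec. 4.1, with $w_i\le2\kappa$. The relaxation time of (2) satisfies*
$$\sup_{\lambda\in[1-\Delta,1]}T(\Theta_\lambda)\ \ge\ \frac{\Delta\,G}{530\,\kappa}.$$

The condition $w_i\le2\kappa$ is already necessary for gradient descent to be stable on frozen labels.

These two lower bounds concern the linearization at the solution. Our last theorem is global, and it holds even if the hyperparameters are tuned to the kernel. Define the *lag* of (2) as
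$$L=\max_i\Big(\frac1{w_i}+\sum_\tau\tau\mu_{i,\tau}\Big).$$
It measures how many steps the slowest task takes to respond to a new label.

**Theorem 5.5 (One shared feature causes divergence).** *Let $Y$ be concave. Let the model be a table plus one feature, $\Theta=I+\delta vv^\top$ with $0<\delta\le1$, and let $w_i\le2$. If $L\le\delta G/(60K)$, then for every $\epsilon>0$ the iteration (2) started at $f^\star-\epsilon v$ satisfies*
$$\limsup_{t\to\infty}\|f_t-f^\star\|^{1/t}>1+\frac1{KL}.$$

After rescaling, this kernel is admissible with $\kappa=2$. Algorithm 1 therefore converges on the same model from every starting point. All proofs are in Appendix A.

## 6 Case Studies

We now address three questions:

- *How large is the amplification for standard forms of reduction?*
- *Is phasic training optimal?*
- *Does imitating only successful rollouts remove the problem?*

### 6.1 Composing Values

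Take any finite deterministic environment with state space $\mathcal S$. As in the subgoal trees of Jurgenson et al. (2020), the task $(s,g,j)$ at level $j$ is to reach $g$ from $s$ within $2^j$ steps. At level 0 its cost is $0$ if $s=g$, otherwise $1$ if one step suffices, and otherwise $D+1$. Above level 0,
$$Y(f)(s,g,j)=\min_{s_B}\big[f(s,s_B,j-1)+f(s_B,g,j-1)\big].$$
This is the subgoal objective $V(s,s_B)V(s_B,g)$ of task reduction, on a logarithmic scale.

The map satisfies (1). It is concave, with $M$ obtained by selecting an optimal subgoal at $f^\star$. It is also smooth if the minimum is replaced by a soft minimum or a prescribed subgoal.

In each case the rows of $M$ above level 0 sum to 2. Hence $(R\mathbf 1)_i=2^{j+1}-1$ at level $j$, and $v=\mathbf1/\sqrt n$ gives
$$G\ge D/(K+1).$$
The feature in Theorem 5.5 is now an ordinary bias. In every environment, joint training of a table with a shared bias diverges from starts arbitrarily close to $f^\star$, unless its lag exceeds $\delta D/(60K(K+1))$. Theorem 5.4 gives $T=\Omega(\Delta D/(\kappa\log D))$. For fixed $\Delta$ and $\kappa$, this is within a logarithmic factor of the $D$ iterations needed to extend the horizon one step at a time.

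For a scheme without replay, define its *cost* as the least $mN$ such that $\|J^N\|_\infty\le1/2$ for all admissible kernels.

**Corollary 6.1.** *Consider smooth value composition with $|\mathcal S|\le D^{O(1)}$. Fix $r$ and $\kappa\ge2$, and let $D\to\infty$.*

1. *The least cost of an $(m,r)$-scheme, over all $m$, is $\Theta(\sqrt\kappa\log^2D)$. Algorithm 1 attains this order.*
2. *Every scheme of cost $D^{o(1)}$ has phase length $m\ge(1-o(1))\ln D/\ln\chi$.*
3. *Every scheme with $m=O(1)$ has cost $\Omega((D/\log D)^{1/r})$.*

### 6.2 Imitating Successful Rollouts

An agent moves around a ring of $D+1$ states. Action $a\in\mathbb R$ at state $s$ advances it with probability $\exp(-(a-a_s^\star)^2/2)$, and otherwise the episode ends. For $1\le\ell\le D$, task $(s,\ell)$ gives a 0/1 reward for advancing $\ell$ states. Its level is $\lceil\log_2\ell\rceil$.

The policy is Gaussian with mean $f(s,\ell)$ and variance $1/D$, and $f^\star(s,\ell)=a^\star_s$. If $\|f-f^\star\|_\infty\le D^{-1/2}$, every task succeeds with probability at least $1/e$.

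Reduction executes the policy through the subgoal $\lceil\ell/2\rceil$ states ahead. The label is the mean first action among *successful* rollouts. Gaussian conditioning gives, for $\ell\ge2$,
$$Y(f)(s,\ell)=a_s^\star+\beta\big(f(s,\lceil\ell/2\rceil)-a_s^\star\big),\qquad\beta=\frac D{D+1}.$$
Filtering by success thus removes only a fraction $1/(D+1)$ of each error.

Per transition, the negative log success probability has curvature $\beta$, while the cloning loss has curvature $D$. With this normalization, the condition $h_i\le c_i/K$ covers every SL coefficient of at least $K/D$.

Take $v_i\propto2^{-\mathrm{level}(i)/2}$. The top level carries a fraction $1/(K+2)$ of $\|v\|^2$, and $\beta^K\ge1/2$. Therefore
$$G\ge v^\top M^Kv=\frac{(\sqrt2\beta)^K}{K+2}\ge\frac{\sqrt D}{2K+4}.$$
Each prediction labels at most two tasks, so $\|M\|_2\le\sqrt2$. Under the hypotheses of Theorem 5.3, the best worst-case relaxation time $T^\star$ of an $(m,r)$-scheme satisfies
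$$\frac1{16m}\Big(\frac{\sqrt D\,\chi^{-m}}{6K+12}\Big)^{1/r}\le T^\star\le20K\max\Big\{1,\big(10K\sqrt D\,\chi^{-m}\big)^{1/(r-1)}\Big\}.$$

## 7 Conclusion

With shared parameters, the logarithmic depth of task reduction does not by itself give fast training. A repeating scheme with bounded memory must spend $\Omega(\sqrt\kappa\log D)$ gradient steps on each set of labels to run in time $D^{o(1)}$, and phases of that length suffice. This agrees with the observations of Li et al. (2022), although we do not claim that it is the only mechanism in their experiments.

Our results concern squared losses, exact labels and full-rank linear models. They count gradient steps rather than rollouts, and they assume that the reward signal on hard tasks is weak. It remains open whether adaptive or non-repeating schedules can improve on $\log^2D$.

## References

- Arjevani, Y., Shalev-Shwartz, S., and Shamir, O. On lower and upper bounds in smooth and strongly convex optimization. *JMLR*, 2016.
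- Baird, L. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.
- Che, F., et al. Target networks and over-parameterization stabilize off-policy bootstrapping with function approximation. *ICML*, 2024.
- Cheng, C.-A., Yan, X., Wagener, N., and Boots, B. Fast policy learning through imitation and reinforcement. arXiv:1805.10413, 2018.
- Fellows, M., Smith, M., and Whiteson, S. Why target networks stabilise temporal difference methods. *ICML*, 2023.
- Gao, D., et al. IN-RIL: Interleaved reinforcement and imitation learning for policy fine-tuning. arXiv:2505.10442, 2025.
- Jeon, H. and Lee, Y. Recursive value learning for long-horizon offline goal-conditioned RL. arXiv:2609.02237, 2026.
- Jurgenson, T., Avner, O., Groshev, E., and Tamar, A. Sub-goal trees: A framework for goal-based reinforcement learning. *ICML*, 2020.
- Kaelbling, L. Learning to achieve goals. *IJCAI*, 1993.
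- Khargonekar, P., Poolla, K., and Tannenbaum, A. Robust control of linear time-invariant plants using periodic compensation. *IEEE Trans. Automatic Control*, 1985.
- Lee, D. Target updates may stabilize linear Q-learning: Periodic and soft dynamics. arXiv:2606.02645, 2026.
- Li, Y., Wu, Y., Xu, H., Wang, X., and Wu, Y. Solving compositional reinforcement learning problems via task reduction. *ICLR*, 2021.
- Li, Y., Gao, T., Yang, J., Xu, H., and Wu, Y. Phasic self-imitative reduction for sparse-reward goal-conditioned reinforcement learning. *ICML*, 2022.
- Oh, J., Guo, Y., Singh, S., and Lee, H. Self-imitation learning. *ICML*, 2018.
- Park, S., Oberai, A., Atreya, P., and Levine, S. Transitive RL: Value learning via divide and conquer. arXiv:2510.22512, 2025.
- Ransford, T. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- Tannenbaum, A. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control*, 1980.
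- Zhou, J. L. and Kao, J. C. Flattening hierarchies with policy bootstrapping. arXiv:2505.14975, 2025.

## A Missing Proofs in Sections 5 and 6

### A.1 Phasic Training

*Proof of Theorem 5.1.* Let $e_k=\|f_k-f^\star\|_\infty$ be the error after $k$ rounds. By (1), $\|f_k-y\|_\infty\le3e_k$. The SL phase therefore ends at a point $f'$ with $\|f'-y\|_2\le3q\sqrt n\,e_k$.

Since $y=f^\star$ at level 0, the level-0 error of $f'$ obeys the same bound. Each RL step moves $f$ by at most the norm of this error. It also multiplies that norm by at most $1-1/\kappa$, because principal submatrices of $\Theta$ are admissible. The RL phase thus moves $f$ by at most $\kappa\|f'-y\|_2$ in total. Hence
$$\|f_{k+1}-Y(f_k)\|_\infty\le\xi e_k,\qquad \xi:=3(1+\kappa)q\sqrt n\le\epsilon\,3^{-K-1}.$$
In particular $e_k\le3^ke_0$.

Let $\epsilon_j$ be the largest error on levels $0,\dots,j$ after $j+1$ rounds. Then $\epsilon_0\le\xi e_0$, and (1) gives $\epsilon_j\le2\epsilon_{j-1}+\xi3^je_0$. By induction $\epsilon_j\le\xi3^{j+1}e_0$. Taking $j=K$ finishes the proof. ∎

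### A.2 A Bound on Characteristic Polynomials

We use Bernstein's lemma (Ransford, 1995, Sec. 5.5): a complex polynomial of degree at most $m$ that is bounded by 1 on $[-1,1]$ is bounded by $(|x|+\sqrt{x^2-1})^m$ at each real $x$ with $|x|>1$. By an affine change of variable, a bound of 1 on $[1/\kappa,1]$ gives a bound of $\chi^m$ at 0.

**Lemma A.1.** *Let $Q(\lambda,\zeta)$ be a polynomial of degree at most $m$ in $\lambda$, where $m\ge1$. Suppose $Q\neq0$ whenever $\lambda\in[1/\kappa,1]$ and $|\zeta-1|<1/T$. Suppose also that $Q(0,\zeta)=P(\zeta)\alpha(\zeta)$ for polynomials $P$ and $\alpha$, with $P$ monic of degree $r$. Then*
$$|\alpha(1)|\le3\chi^m(8mT)^r\max_{\lambda\in[1/\kappa,1]}|Q(\lambda,1)|.$$

*Proof.* Let $\lambda_0$ attain the maximum. For $\lambda\in[1/\kappa,1]$, define
$$\psi_\lambda(\zeta)=\int_{\lambda_0}^{\lambda}\frac{\partial_tQ(t,\zeta)}{Q(t,\zeta)}\,dt .$$
This function is holomorphic on $|\zeta-1|<1/T$, and $e^{\psi_\lambda(\zeta)}=Q(\lambda,\zeta)/Q(\lambda_0,\zeta)$.

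For fixed $\zeta$, the polynomial $Q(\cdot,\zeta)$ has at most $m$ roots, and none lies on the segment of integration. Each root contributes to $\operatorname{Im}\psi_\lambda(\zeta)$ the signed angle that the segment subtends at that root. Hence $|\operatorname{Im}\psi_\lambda|\le\pi m$.

For any closed disc of radius $s$ about $\zeta$ inside the domain,
$$\psi_\lambda'(\zeta)=\frac{i}{\pi s}\int_0^{2\pi}\operatorname{Im}\psi_\lambda(\zeta+se^{i\phi})\,e^{-i\phi}\,d\phi,$$
so $|\psi'_\lambda(\zeta)|\le2\pi m/s$. Put $\rho=1/(8mT)$. When $|\zeta-1|\le\rho$, we can let $s$ increase to $7/(8T)$. It follows that $|\psi_\lambda(\zeta)-\psi_\lambda(1)|\le2\pi/7<1$ on this smaller disc.

The choice of $\lambda_0$ gives $\operatorname{Re}\psi_\lambda(1)\le0$. Therefore
$$|Q(\lambda,\zeta)/Q(\lambda_0,\zeta)|\le3\qquad\text{for }\lambda\in[1/\kappa,1],\ |\zeta-1|\le\rho.$$
Bernstein's lemma in the variable $\lambda$ now gives
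$$|P(\zeta)|\cdot|\alpha(\zeta)/Q(\lambda_0,\zeta)|\le3\chi^m\qquad\text{for }|\zeta-1|\le\rho .$$

Take logarithms and average over the circle $|\zeta-1|=\rho$. By Jensen's formula, each linear factor of $P$ contributes at least $\ln\rho$. The holomorphic function $\alpha/Q(\lambda_0,\cdot)$ contributes at least the logarithm of its modulus at 1. Thus $\rho^r|\alpha(1)/Q(\lambda_0,1)|\le3\chi^m$. ∎

### A.3 The General Lower Bound

For an $(m,r)$-scheme, define the polynomials $p(\lambda,\zeta)=\det(\zeta I-A(\lambda))$ and $\nu=pS$.

**Lemma A.2.** *Both $p$ and $\nu$ have degree at most $m$ in $\lambda$, and $\nu(0,\cdot)=0$. For $\lambda\in[1/\kappa,1]$, we have $\nu(\lambda,1)=p(\lambda,1)$ and $0<|p(\lambda,1)|\le2^r$.*

*Proof.* All claims except the degree bound follow directly from (C1) and (C2).

For the degree bound, run the program on scalars, with $\Theta=\lambda$ and label $y=s\,e_1^\top x$ for a fixed number $s$. Let $g\in\mathbb R^m$ list the outputs of the multiplications by $\lambda$. Then
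$$g=\lambda(U_1x+U_2g),\qquad x^+=U_3x+U_4g,$$
where the matrices $U_i$ do not depend on $\lambda$ and $U_2$ is strictly lower triangular. Since $\det(I-\lambda U_2)=1$, a Schur complement gives
$$p-s\nu=\det\big(\zeta I-A(\lambda)-s\,b(\lambda)e_1^\top\big)=\det\begin{pmatrix}\zeta I-U_3&-U_4\\-\lambda U_1&I-\lambda U_2\end{pmatrix}.$$
Only $m$ rows involve $\lambda$, each affinely. Taking $s=0$ and $s=1$ proves the claim. ∎

*Proof of Theorem 5.2.* Let $\Theta=\Theta_\perp+\lambda vv^\top$ and $Q(\lambda,\zeta)=\det(\zeta I-J)$. We eliminate the replay state by a Schur complement and apply the identity $\det(I-XZ)=\det(I-ZX)$. This gives
$$Q=d(\zeta)\det\big(\zeta I-A(\Theta)\big)\det\big(I-S(\Theta,\zeta)F(\zeta)M\big)=d(\zeta)\det\big(p(\Theta,\zeta)-\nu(\Theta,\zeta)F(\zeta)M\big).$$
By hypothesis, $Q$ has no zero with $\lambda\in[1/\kappa,1]$ and $|\zeta-1|<1/T$.

Choose a positively oriented orthonormal eigenbasis $u_1=v,u_2,\dots,u_n$ of $\Theta$, with eigenvalues $\lambda_1=\lambda,\lambda_2,\dots,\lambda_n$. Then $Q/d$ is the determinant with rows
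$$p(\lambda_i,\zeta)\,u_i^\top-\nu(\lambda_i,\zeta)\,u_i^\top F(\zeta)M,\qquad i=1,\dots,n.$$
Only the first row depends on $\lambda$. By Lemma A.2, $Q$ has degree at most $m$ in $\lambda$.

Let $\alpha(\zeta)$ be $d(\zeta)$ times this determinant with its first row replaced by $v^\top$. Each $F_i$ enters through a term of rank at most one, so the determinant is affine in each $F_i$. Hence $\alpha$ is a polynomial. Since $\nu(0,\cdot)=0$,
$$Q(0,\zeta)=p(0,\zeta)\,\alpha(\zeta),$$
and $p(0,\cdot)$ is monic of degree $r$.

It remains to evaluate at $\zeta=1$. For $\lambda\in[1/\kappa,1]$, row $i$ becomes $p(\lambda_i,1)\,u_i^\top(I-M)$. Put $\Pi=d(1)\prod_{i\ge2}p(\lambda_i,1)$, which is nonzero. Since $\det(I-M)=1$,
$$|Q(\lambda,1)|=|p(\lambda,1)\,\Pi|\le2^r|\Pi|.$$
To compute $\alpha(1)$, write the first row as $v^\top=(v^\top R)(I-M)$ and factor out $I-M$. The determinant with rows $v^\top R,u_2^\top,\dots,u_n^\top$ equals $v^\top Rv$. Therefore $\alpha(1)=G\,\Pi$.

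Lemma A.1 now gives $G\le3\chi^m(16mT)^r$. ∎

*Remark.* Adding the RL phase of Algorithm 1 to a scheme does not evade the bound. Choose $v$ to vanish at level 0, and take $\Theta_\perp=I-vv^\top$. Perturbations that vanish at level 0 then form an invariant subspace on which the RL steps do nothing. The proof applies on this subspace, with $M$ restricted to levels $1,\dots,K$. In Sec. 6.1, the restriction still has $G\ge D/(2K)$.

*Proof of Corollary 6.1.* Theorem 5.1, applied to the linearized label map with $\epsilon=1/2$, gives the upper bound. For a scheme of cost $mN$, we have $T\le2N$, so Theorem 5.2 gives
$$D/(K+1)\le3\chi^m(32mN)^r.$$
This proves parts 2 and 3. Part 1 then follows from part 2 once we show $N>K$.

Take $\Theta=I$ and $\bar x=(I-A(1))^{-1}b(1)$. The first entry of $\bar x$ is 1 by (C2). Give each task at level $j$ the register error $2^j\bar x$. For $j\ge1$ its label error is $2^j$, so its registers stay fixed until level $j-1$ has changed. Level $K$, which has the largest errors, is therefore unchanged for $K$ rounds. Hence $\|J^N\|_\infty\ge1$ for $N\le K$. ∎

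### A.4 The Nearly Matching Scheme

*Proof of Theorem 5.3.* Write $E=E(\Theta)$, and set
$$\eta=\tfrac1{10}\min\{1,(5qKa^K)^{-1/(r-1)}\}.$$
The registers are an acting model $u_k$ and the last $r-1$ fitted models. Each round extrapolates the past fits, fits the labels $y_k=Y(u_k)$, and averages:
$$\hat f=\sum_{l=1}^{r-1}(-1)^{l+1}\binom{r-1}{l}f_{k+1-l},\qquad f_{k+1}=y_k+E(\hat f-y_k),\qquad u_{k+1}=(1-\eta)u_k+\eta f_{k+1}.$$

Consider a mode proportional to $\zeta^k$ with $|\zeta|\ge1-\eta/(2K)\ge1/2$. Put
$$\omega=(1-1/\zeta)^{r-1},\qquad \varphi=\frac{\eta}{\zeta-1+\eta}.$$
We have $|\omega|\le3^{r-1}$ and $q\le3^{-r}$, so $\|(1-\omega)E\|_2\le1/2$. Solving the recursions gives
$$u=\varphi(I-Z)y,\qquad Z=\omega E(I-E+\omega E)^{-1},\qquad\|Z\|_2\le2q|\omega|.$$
With $y=0$ there is no nonzero mode, and at $\zeta=1$ we get $u=y$. This verifies (C2). Condition (C1) holds because the Chebyshev polynomial equals 1 at 0.

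An eigenvector of $J$ with eigenvalue $\zeta$ would have $y=Mu$ and $u\ne0$. The nonzero vector $u'=(I-\varphi M)u$ would then satisfy $u'=-Z\sum_{j=1}^K(\varphi M)^ju'$. Hence
$$1\le2q|\omega|\sum_{j=1}^K(a|\varphi|)^j.\tag{3}$$

If $|\zeta-1|\ge5\eta$, then $a|\varphi|\le1/2$, and the right side of (3) is at most $2/3$.

Otherwise $|\omega|\le(10\eta)^{r-1}$. Also $|\zeta-1+\eta|\ge\eta(1-\frac1{2K})$, so $|\varphi|^j\le2$ for $j\le K$. The right side of (3) is then at most $4qKa^K(10\eta)^{r-1}\le4/5$.

Both cases contradict (3). Thus $\varrho(J)<1-\eta/(2K)$, and $T\le2K/\eta$. ∎

### A.5 Joint Training

Both remaining proofs use the matrices
$$B(\zeta)=W-CF(\zeta)M,\qquad X(\zeta)=(\zeta-1)\Theta^{-1}+B(\zeta).$$

**Lemma A.3.** *For $z\ge0$, the following holds entrywise:*
$$\big(zI+B(1+z)\big)^{-1}\ \ge\ \frac{e^{-1-KLz}}{z+\max_iw_i}\,R .$$

*Proof.* The inverse equals $\sum_{j=0}^K(\Lambda M)^j(zI+W)^{-1}$, where $\Lambda$ is diagonal with
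$$\Lambda_{ii}=\frac{c_i}{w_i}\cdot\frac{F_i(1+z)}{1+z/w_i}.$$
The rows of $M$ at level 0 vanish. On the other rows, $c_i/w_i\ge K/(K+1)\ge e^{-1/K}$. Jensen's inequality gives $F_i(1+z)\ge\exp(-z\sum_\tau\tau\mu_{i,\tau})$, and $(1+z/w_i)^{-1}\ge e^{-z/w_i}$. Hence $\Lambda M\ge e^{-1/K-Lz}M$. Each term of the sum contains at most $K$ such factors. ∎

*Proof of Theorem 5.4.* With kernel $\Theta_\lambda$, the linearization of (2) has characteristic polynomial
$$Q(\lambda,\zeta)=d(\zeta)\det\big((\zeta-1)I+\Theta_\lambda B(\zeta)\big).$$
For $\lambda>0$,
$$\det\Theta_\lambda=\lambda\det\Theta,\qquad \Theta_\lambda^{-1}=\Theta^{-1}+\Big(\frac1\lambda-1\Big)\frac{vv^\top}{v^\top\Theta v}.$$
Near $\zeta=1$, the matrix determinant lemma therefore gives
$$Q(\lambda,\zeta)=Q(1,\zeta)\left[\lambda+(1-\lambda)(\zeta-1)\frac{v^\top X(\zeta)^{-1}v}{v^\top\Theta v}\right].$$

Thus $Q$ is affine in $\lambda$, and $Q(\lambda,1)=\lambda Q(1,1)$ with $Q(1,1)\ne0$. Moreover $Q(0,\zeta)=(\zeta-1)\alpha(\zeta)$ for a polynomial $\alpha$. Lemma A.3 with $z=0$, together with $v^\top\Theta v\le1$, gives
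$$\frac{\alpha(1)}{Q(1,1)}=\frac{v^\top B(1)^{-1}v}{v^\top\Theta v}\ge\frac{G}{2e\kappa}.$$

Let $T$ be the supremum in the theorem, which we may assume is finite. Apply Lemma A.1 with $m=r=1$ on the interval $[1-\Delta,1]$. The constant $\chi$ for this interval is $(1+\sqrt{1-\Delta})^2/\Delta\le4/\Delta$. We obtain $G/(2e\kappa)\le96T/\Delta$, and $192e<530$. ∎

*Proof of Theorem 5.5.* Let $u_t=f^\star-f_t$, so that $u_t=\epsilon v$ for $t\le0$. By (2) and concavity, for each task $i$,
$$\big(\Theta^{-1}(u_{t+1}-u_t)\big)_i\ \ge\ -w_i(u_t)_i+c_i\sum_\tau\mu_{i,\tau}(Mu_{t-\tau})_i .$$
Suppose that $U=\sum_{t\ge0}\zeta^{-t}u_t$ converges absolutely at a real point $\zeta=1+z>1$. Multiply the inequality by $\zeta^{-t}$ and sum over $t\ge0$. The terms with $t-\tau<0$ are nonnegative and can be dropped. This gives
$$X(\zeta)\,U\ \ge\ \zeta\,\Theta^{-1}u_0=\frac{\zeta\epsilon}{1+\delta}\,v .$$

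Put $\delta'=\delta/(1+\delta)$ and $V_z=(zI+B(1+z))^{-1}$. Then $X(\zeta)=V_z^{-1}-z\delta'vv^\top$. By Lemma A.3 the row vector $v^\top V_z$ is nonnegative, and multiplying by it gives
$$\big(1-\phi(z)\big)\,v^\top U\ \ge\ \frac{\zeta\epsilon}{1+\delta}\,v^\top V_zv>0,\qquad\text{where }\phi(z)=z\delta'\,v^\top V_zv .$$
So the series cannot converge absolutely at any $z>0$ with $\phi(z)=1$.

Let $z_0=1/(KL)$. Since $w_i\le2$, we have $L\ge1/2$. Lemma A.3 then gives
$$\phi(z_0)\ge\frac{\delta'G}{e^2(1+2KL)}\ge\frac{\delta G}{8e^2KL}>1 .$$
The function $\phi$ is continuous and tends to $\delta'<1$ as $z\to\infty$. Hence $\phi(z)=1$ for some $z>z_0$. By the root test,
$$\limsup_{t\to\infty}\|u_t\|^{1/t}\ge1+z>1+\frac1{KL}.$$
∎
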